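# STOCHASTIC SMOOTHING PHASE RETRIEVAL CONVERGES LOCALLY AND LINEARLY FROM (2+ε)n COMPLEX GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Stochastic Smoothing Phase Retrieval (SSPR) algorithm of Pinilla, Bacca, Tourneret and Arguello estimates $x\in\mathbb C^n$ from $m$ magnitudes, using one equation per update. Its published guarantee requires $m\ge c_0n$ and a step at most $\alpha_0/n$, with unspecified constants. This paper determines both constants for local convergence, for a fixed signal and complex Gaussian measurements. For every ratio $m/n>2$ and every step $\eta/n$ with $0<\eta<2$, SSPR converges linearly with probability close to one, provided that the initial relative error and smoothing are below a constant independent of $n$. Neither number 2 can be improved, and the iteration is stable under arbitrary small noise. With a message passing initialization and a restart rule, $2.18n$ noiseless measurements suffice for exact recovery without a prior estimate.

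***Index Terms***— Phase retrieval, Smoothing function, Stochastic gradient, Sampling threshold.

## 1. INTRODUCTION

Phase retrieval asks for a signal given only the moduli of its linear measurements. Methods that process one equation at a time are attractive because their updates are cheap. For real signals, local guarantees were obtained for the Incremental Reshaped Wirtinger Flow (IRWF) [2] and the randomized Kaczmarz method [3, 4]. The complex Kaczmarz method, left open in [3], was treated in [5, 6]. The closest result is that of Huang and Wang [6]. They prove the rate $1-0.03/n$ in a ball of relative radius $0.01$, provided that $m\ge C_0n$ for a large unspecified $C_0$. The guarantee for SSPR [1, Theorem 3.2] also has an unspecified sampling constant, although the simulations in [1] succeed from about $2.7n$ complex measurements.

Precise constants are known for Approximate Message Passing (AMP). State evolution gives the ratio $2.5$ for the complex algorithm of [7]. Maillard et al. [8] locate the information-theoretic threshold at $2$, and numerically locate the threshold of Bayes-optimal AMP at $2.027$. For real signals, spectral and random initializations are analyzed in [9] and [10]. These results concern full-batch iterations and a fixed accuracy as $n\to\infty$.

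This paper proves that the unmodified SSPR iteration converges locally and linearly at every ratio above the information-theoretic threshold. The radius and the rate per $n$ iterations do not depend on the dimension, and the starting point may depend arbitrarily on the data. The theorem covers the step $1.6/n$ and the adaptive smoothing rule of [1]. It also applies to IRWF and the Kaczmarz method, so it replaces $C_0$ in [6] by any number above 2. In exchange, the radius and rate depend on the ratio and are not explicit. In particular, the radius $1/10$ of [1] is not claimed.

The earlier proofs show that one step reduces the expected squared distance, which requires the badly linearized equations to be negligible. Near $m=2n$ they are not, because a single equation can carry a constant fraction of the error. The new ingredient is a Lyapunov function that adds a bounded penalty for each such equation. Between two visits to an equation, the other equations reduce its penalty, and a visit cannot restore much because the penalty saturates. The construction borrows Chebyshev polynomials of a covariance matrix (see [11]) and exponential weights of Combes–Thomas type [12]. The stopping time argument comes from [3, 4], and the initialization is a complex version of the method of [9].

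## 2. PROBLEM STATEMENT

Let $x\in\mathbb C^n\setminus\{0\}$ be fixed, and let $a_1,\dots,a_m\sim\mathcal{CN}(0,I_n)$ be independent. The matrix with rows $a_k^H$ is denoted by $A$. The data are

$$\hat q_k=q_k+\nu_k,\qquad q_k=|a_k^Hx|,\tag{1}$$

where $\nu\in\mathbb R^m$ is arbitrary and may depend on $A$. Put $\bar\nu=\|\nu\|/\sqrt m$. Errors are measured by $d(z,x)=\min_\vartheta\|e^{-\mathrm i\vartheta}z-x\|$. The smoothed cost of [1] is

$$g(z,\mu)=\frac1m\sum_{k=1}^m\Big(\sqrt{|a_k^Hz|^2+\mu^2}-\hat q_k\Big)^2.\tag{2}$$

Its Wirtinger derivative is

$$\partial g(z,\mu)=\frac2m\sum_kr_ka_k,\qquad r_k=r_k(z,\mu)=a_k^Hz-\hat q_k\frac{a_k^Hz}{\sqrt{|a_k^Hz|^2+\mu^2}}.\tag{3}$$

These formulas are also used for $\mu=0$, with $0/0=0$.

## 3. STOCHASTIC SMOOTHING PHASE RETRIEVAL ALGORITHM

Algorithm 1 with Rule A and without Line 4 is the iteration of [1]. Rule G avoids evaluating the full gradient. The choice $\mu_0=0$ gives IRWF.

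---
**Algorithm 1** SSPR

1. **Input:** data, $z_0$, $\mu_0\ge0$, $\alpha=\eta/n$, $\gamma>0$, $\gamma_1\in(0,1)$.
2. **For** $t=0,1,\dots$, draw $k_t$ uniformly and independently from $\{1,\dots,m\}$ and perform Lines 3–5.
3. Set $z_{t+1}=z_t-\alpha\,r_{k_t}(z_t,\mu_t)\,a_{k_t}$.
4. *Optional restart,* with $\rho$ from Theorem 3.3: if $d(z_{t+1},z_0)>\rho\|z_0\|/2$, set $z_{t+1}=z_0$.
5. *Rule A:* set $\mu_{t+1}=\mu_t$ if $\|\partial g(z_{t+1},\mu_t)\|\ge\gamma\mu_t$, and $\mu_{t+1}=\gamma_1\mu_t$ otherwise.
   *Rule G:* set $\mu_{t+1}=\gamma_1^{1/n}\mu_t$.
---

### 3.1. Initialization

The correlation initialization used in [1] is replaced by a spectral estimate followed by a bounded number of AMP steps. For independent $Z,W\sim\mathcal{CN}(0,1)$, define

$$\mathcal I(s)=\mathbb E\Big|\mathbb E\big[Z-\sqrt sW\,\big|\,\sqrt sZ+W,\,|Z|\big]\Big|^2,\qquad \delta_*=\max\Big\{2,\ \sup_{s>0}\frac{s}{\mathcal I(s)}\Big\}.\tag{4}$$

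This is the AMP threshold whose numerical value is given as $2.027$ in [8]. Only the following upper bound is proved here.

**Proposition 3.1.** *One has $\delta_*\le76/35<2.18$. Let $\delta>\delta_*$, $m=\lceil\delta n\rceil$, $\nu=0$ and $\epsilon>0$. A procedure using $O_{\delta,\epsilon}(n^2\log n)$ operations returns $z_0$ such that $d(z_0,x)\le\epsilon\|x\|$ with probability tending to one as $n\to\infty$.*

*Proof.* See Appendix C. □

### 3.2. Convergence Conditions

Smoothing and noise enter the analysis through

$$\sigma_k=\min\{q_k,\,2\mu^2/q_k\}+|\nu_k|,\qquad\bar\sigma=\|\sigma\|/\sqrt m.\tag{5}$$

The following lemma is the main technical step. The symbol $\mathbb E_k$ denotes the average over $k$.

**Lemma 3.2.** *Let $\delta>2$ and $\eta\in(0,2)$. There are $\rho_1\in(0,1)$ and $c,C>0$, depending only on $\delta,\eta$, with the following property. If $\|x\|=1$ and $m\ge\delta n$, then with probability at least $1-Cme^{-cn}$ there is a function $V$ such that $d^2(z,x)\le V(z)\le Cd^2(z,x)$ on $\mathbb C^n$, and*

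$$\mathbb E_kV(z-\alpha r_ka_k)\le V(z)-\frac cn\,d^2(z,x)+\frac Cn\,\bar\sigma^2\tag{6}$$

*for all $z,\mu,\nu$ with $d(z,x)\le\rho_1$ and $\bar\sigma\le\rho_1$.*

*Proof.* See Appendix A. □

**Theorem 3.3** (Local convergence above the ratio 2). *Let $\delta>2$, $\eta\in(0,2)$, $\gamma>0$ and $\gamma_1\in(0,1)$. There are $\rho,\rho',c,C>0$, depending only on these four numbers, such that for $m\ge\delta n$ the following holds with probability at least $1-Cme^{-cn}$ over $A$.*

*Take either rule, and any $z_0,\mu_0,\nu$ with $d(z_0,x),\ \mu_0,\ \bar\nu\le\rho\|x\|$. Write $d_t=d(z_t,x)$ and $t_e=\inf\{t:d_t>\rho\|x\|\}$. Expectations and probabilities below refer to the indices $k_t$.*

*(a) Without restarts, for every $t\ge0$,*

$$\mathbb E\big[d_t^2\,\mathbf 1_{t_e>t}\big]\le C(1-c/n)^t(d_0^2+\mu_0^2)+C\bar\nu^2,\tag{7}$$

$$\mathbb P(t_e\le t)\le C\,\frac{d_0^2+\mu_0^2+t\bar\nu^2/n}{\|x\|^2}.\tag{8}$$

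*(b) With restarts and $d_0\le\rho'\|x\|$, one always has $t_e=\infty$, and (7) holds without the indicator.*

*(c) In both cases, if $\nu=0$, then almost surely on $\{t_e=\infty\}$ the sequences $d_t^2$, $\mu_t^2$ and $\|\partial g(z_{t+1},\mu_t)\|^2$ are $O((1-c/n)^t)$ as $t\to\infty$.*

*The same conclusions hold with the Kaczmarz step $1/\|a_{k_t}\|^2$ in place of $\alpha$.*

*Proof.* See Appendix B. □

The theorem holds for all starting points simultaneously. Proposition 3.1 may therefore reuse the same measurements, and part (b) gives the following form of [1, Theorem 3.2].

**Corollary 3.4.** *Let $\delta>\delta_*$, for example $\delta=2.18$, and let $m=\lceil\delta n\rceil$, $\nu=0$ and $\eta\in(0,2)$. Take $z_0$ from Proposition 3.1 with $\epsilon=\rho'$, and run Algorithm 1 with restarts and $\mu_0\le\rho\|z_0\|/2$. With probability tending to one over the data and the initialization,*

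$$\mathbb E\,d^2(z_t,x)\le C(1-c/n)^t\|x\|^2\qquad\text{for all }t\ge0.\tag{9}$$

The decrease of $\mu_t$ has to be analyzed together with the error. For $n\ge2$, $\nu=0$ and a frozen $\mu>0$, each update is continuous and moves every solution off the set of solutions. Hence $d_t^2+d_{t+1}^2$ is bounded away from zero, and the bound of [1, Theorem 3.2] cannot hold for all $t$ with $\mu$ frozen.

## 4. SHARPNESS OF THE RESULTS

### 4.1. Sampling Complexity

A dimension count shows that Theorem 3.3 fails at every ratio below 2.

**Proposition 4.1.** *Let $m\le2n-2$, $\nu=0$ and $\mu_0=0$. Almost surely, every neighborhood of $x$ contains a point $z$ with $d(z,x)>0$ that is fixed by all updates.*

*Proof.* See Appendix D. □

### 4.2. Noise Robustness

The noise $\nu=\epsilon q$ has $\bar\nu\le3\epsilon\|x\|$ with high probability, and it turns the data of $x$ into the noiseless data of $(1+\epsilon)x$. Thus no estimator can improve the order of the term $\bar\nu^2$ in (7) for arbitrary noise.

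### 4.3. Speed of Convergence

Under Rule G an iteration costs $O(n)$ operations. The method of Corollary 3.4 then reaches relative root mean square error $\epsilon$ in $O(n^2\log(n/\epsilon))$ operations. Steps above $2/n$ cannot be allowed.

**Proposition 4.2.** *Let $\eta>2$, $m\ge2n$, $\nu=0$ and $\mu_0=0$. With probability at least $1-me^{-c(\eta)n}$ over $A$, for Lebesgue-almost every $z_0$, the iteration without restarts satisfies $\mathbb P(d_t\to0)=0$.*

*Proof.* See Appendix D. □

## 5. CONCLUSION

For a fixed signal and complex Gaussian measurements, SSPR converges locally and linearly at every sampling ratio above 2 and every normalized step below 2. Both limits are sharp. With an AMP initialization and restarts, the guarantee needs no prior estimate once the ratio exceeds $\delta_*<2.18$. This paper does not give an efficient initialization for ratios in $(2,\delta_*]$, and it does not optimize the radius or the rate.

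## A. PROOF OF LEMMA 3.2

Assume that $n$ is large, since otherwise the probability bound can be made vacuous.

### A.1. Normalization and Gaussian Estimates

By unitary invariance, take $x=e_1$. Multiplying $a_k$ by a unimodular number does not change $r_ka_k$. Hence one may assume that
$$A=[\,q,\ \sqrt n\,G\,].$$
Here the $q_k^2$ are independent standard exponentials. The matrix $G\in\mathbb C^{m\times N}$, with $N=n-1$, is independent of $q$ and has independent $\mathcal{CN}(0,1/n)$ entries.

Complex spaces are regarded as real Euclidean spaces, with $\langle u,v\rangle=\Re\,u^Hv$. The map $Bw=\Re(Gw)$ is then a real $m\times2N$ matrix with independent $\mathcal N(0,1/(2n))$ entries. Let $\Pi$ be the orthogonal projection onto $\mathbb T=\mathbb R\times\mathbb C^N$. The update commutes with global phases. After rotating $z$ so that $z_1\ge0$, write $z=x+h$. The *error vector* $h=(s,w)\in\mathbb T$ satisfies $\|h\|=d(z,x)$.

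Call $S\subset\{1,\dots,m\}$ *$\tau$-small* if $|S|\le\tau m$. A subscript $S$ restricts to the rows in $S$. For fixed parameters, each of the following holds with probability at least $1-Cme^{-cn}$.

* **(F1)** $\|A\|\le3\sqrt m$, and $\alpha\|a_k\|^2\le\bar\eta:=1+\eta/2<2$ for all $k$.
* **(F2)** Given $\epsilon>0$, there is $\tau>0$ such that $\|q_S\|^2\le\epsilon m$ and $\|A_S\|^2\le4n+\epsilon m$ for all $\tau$-small $S$.
* **(F3)** Given $\tau>0$, there is $q_*>0$ such that $\{k:q_k\le q_*\}$ is $\tau/2$-small. Consequently, $\{k:|X_k|>\kappa q_k\}$ is $\tau$-small whenever $\sum_k|X_k|^2\le\tau\kappa^2q_*^2m/2$.
* **(F4)** There are $\tau_0,c_0>0$, depending on $\delta$, such that $\|(\Re Ah)_{S^c}\|^2\ge c_0m\|h\|^2$ for all $h\in\mathbb T$ and all $\tau_0$-small $S$.

To verify these, recall that a real standard Gaussian $p\times p'$ matrix has norm at most $\sqrt p+\sqrt{p'}+t$. For $p\ge p'$, its least singular value is at least $\sqrt p-\sqrt{p'}-t$. Each bound fails with probability at most $e^{-t^2/2}$ [16]. There are at most $(e/\tau)^{\tau m}$ sets that are $\tau$-small. Applying the norm bound to the real and imaginary parts of the unrotated matrix, with a union bound, gives (F1) and (F2). Hoeffding's inequality gives (F3).

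For (F4), write $\Re Ah=sq+\sqrt nBw$, restrict to $S^c$, and project orthogonally to $q_{S^c}$. This leaves a Gaussian matrix acting on $w$, with at least $(1-\tau_0)m-1$ rows and at most $2m/\delta$ columns. Since $\delta>2$, the union bound gives $\|(\Re Ah)_{S^c}\|\ge c\sqrt m\|w\|$ for small $\tau_0$. Also $\|q_{S^c}\|^2\ge m/2$, so the same norm is at least $\sqrt{m/2}\,|s|-3\sqrt m\|w\|$. The two bounds imply (F4).

### A.2. The Squared Distance

Put $v=Ah$ and $\omega_k=\min\{q_k,|v_k|^2/q_k\}$, so that $\omega_k\le|v_k|$. Drop the index $k$ and write $u=q+v=|u|e^{\mathrm i\vartheta}$. Then
$$r=\varrho e^{\mathrm i\vartheta},\qquad \varrho=|u|-q+\mathsf e,\qquad \mathsf e=q(1-p)-\nu p,\qquad p=\frac{|u|}{\sqrt{|u|^2+\mu^2}}\in[0,1].$$
If $|v|\le q/2$, then $1-p\le2\mu^2/q^2$. Otherwise $q\le\min\{2|v|,4\omega\}$. Hence

$$|\mathsf e|\le\sigma+\mathbf 1_{|v|>q/2}\min\{2|v|,4\omega\}.\tag{10}$$

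This implies

$$|r|\le3|v|+\sigma,\tag{11}$$
$$|r-\Re v|\le3\omega+\sigma\quad\text{if }|v|\le q/2,\tag{12}$$
$$2\Re(\bar vr)-\bar\eta|r|^2\ge c|r|^2-C(\omega^2+\sigma^2).\tag{13}$$

Indeed, (11) follows from $||u|-q|\le|v|$. The same inequality gives $|e^{\mathrm i\vartheta}-1|\le2|v|/q$. When $|v|\le q/2$, one also has $0\le|u|-\Re u\le|v|^2/q$, and (12) follows. Finally,
$$\Re(\bar vr)=\varrho^2+\varrho\big(q(1-\cos\vartheta)-\mathsf e\big),\qquad q(1-\cos\vartheta)\le2\omega.$$
Young's inequality and $\bar\eta<2$ give (13).

For small $\rho_1$, the set $\{k:|v_k|>q_k/2\}$ is $\tau_0$-small by (F3). Thus (F4) and (12) give $c_0m\|h\|^2\le3\|r\|^2+27\|\omega\|^2+3\|\sigma\|^2$. Let $z^+=z-\alpha r_ka_k$. Expanding $\|z^+-x\|^2$ and using (13) yields

$$nm\big(\mathbb E_kd^2(z^+,x)-\|h\|^2\big)\le-c_1m\|h\|^2+C_1\|\omega\|^2+C_1\|\sigma\|^2.\tag{14}$$

Split the rows according to whether $|v_k|\le\kappa q_k$. For any $\kappa,\epsilon>0$ and sufficiently small $\rho_1$, (F1)–(F3) give
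$$\|\omega\|^2\le(9\kappa^2m+4n+\epsilon m)\|h\|^2.$$
Hence there is $\Delta=\Delta(\delta,\eta)$ such that $V=d^2(\cdot,x)$ proves the lemma when $m\ge\Delta n$. From now on, $\delta n\le m\le\Delta n$.

### A.3. Decoupling the Equations

The next lemma attaches a block in $\mathbb C^{D+1}$ to each equation. Let $\iota:\mathbb C^m\to(\mathbb C^{D+1})^m$ place the $k$th entry in coordinate $0$ of block $k$.

**Lemma A.1.** *There are $K,c_*>0$, depending only on $\delta,\Delta$, with the following property. For every $\kappa\in(0,1)$ there are $D$ and $\tau>0$ such that, with probability at least $1-C_\kappa e^{-c_\kappa n}$, there exist a real-linear map $\mathcal L:\mathbb T\to(\mathbb C^{D+1})^m$ and a real matrix $J$, acting on each block, as follows. Put*
$$\mathcal E\xi=n^{-1}\mathcal L\Pi A^H\xi-\iota\xi .$$

*(i) Coordinate $0$ of $(\mathcal Lh)_k$ is $a_k^Hh$. Moreover, $\|\mathcal L\|\le K\sqrt m$, $\|\mathcal E\|\le K$ and $\langle y,Jy\rangle\ge c_*|y|^2$.*

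*(ii) $\|(\mathcal E\xi)_S\|\le\kappa\|\xi\|$ whenever $S$ and the support of $\xi$ are $\tau$-small.*

*(iii) $\|(\mathcal E\,\Re(Ah)-J\mathcal Lh)_S\|\le\kappa\sqrt m\|h\|$ for all $h\in\mathbb T$ and all $\tau$-small $S$.*

*Proof. Step 1: polynomials.* Let $\beta=m/(2n)\ge\delta/2>1$ and $H=B^TB$. Let $U_l$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Set
$$p_l(\lambda)=U_l\Big(\frac{\lambda-\beta-1}{2\sqrt\beta}\Big),\qquad\tilde p_l=p_l+\beta^{-1/2}p_{l-1}.$$
Then $\lambda p_l=\sqrt\beta p_{l-1}+(\beta+1)p_l+\sqrt\beta p_{l+1}$ for $l\ge0$. The $\tilde p_l$ obey the same recurrence for $l\ge1$, while $\lambda\tilde p_0=\beta\tilde p_0+\sqrt\beta\tilde p_1$.

The limiting spectral law of $H$ is the Marchenko–Pastur law $\pi_\beta$, with density $\sqrt{4\beta-(\lambda-\beta-1)^2}/(2\pi\lambda)$. The $p_l$ are orthonormal for the semicircle law $\beta^{-1}\lambda\,d\pi_\beta$. Their generating function gives $\beta/\lambda=\sum_l(-\beta^{-1/2})^lp_l(\lambda)$ on its support. Therefore $\int p_l\,d\pi_\beta=(-\beta^{-1/2})^l$, and

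$$\beta^{-1}\int\lambda p_l\,d\pi_\beta=\int\tilde p_l\,d\pi_\beta=\mathbf 1_{l=0}.\tag{15}$$

Define
$$L_lw=\Re(Gp_l(H)w)+\mathrm i\,\Im(G\tilde p_l(H)w),\qquad E_l=L_lG^H-\mathbf 1_{l=0}I.$$
Since $G^HB=H$, the recurrences give the exact identities

$$E_0B=\beta L_0+\sqrt\beta L_1,\qquad E_lB=\sqrt\beta L_{l-1}+(\beta+1)L_l+\sqrt\beta L_{l+1}\quad(l\ge1).\tag{16}$$

On the support of $\pi_\beta$ one has $|p_l|\le l+1$. The spectrum of $H$ lies in any fixed neighborhood of this support, except with exponentially small probability. Thus, for fixed $D$, one may assume that $\|B\|\le\sqrt\beta+2$ and $\|L_l\|\le C(l+2)$ for $l\le D+1$, with $C$ independent of $D$.

*Step 2: small sets.* The claim is that, given $D$ and $\epsilon>0$, there is $\tau>0$ such that, except with exponentially small probability,

$$\|(E_l\xi)_S\|\le\epsilon\|\xi\|\qquad(l\le D)\tag{17}$$

whenever $S$ is $\tau$-small and $\xi$ either has $\tau$-small support or equals $q$.

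Let $\Omega$ be the orthogonal antisymmetric matrix of multiplication by $-\mathrm i$, so that $\Im(Gw)=B\Omega w$. In real coordinates,
$$L_lG^H=\begin{pmatrix}Bp_l(H)B^T&Bp_l(H)\Omega^TB^T\\ B\Omega\tilde p_l(H)B^T&B\Omega\tilde p_l(H)\Omega^TB^T\end{pmatrix}.$$
Throughout this formula, clip the singular values of $B$ at $\sqrt\beta+2$. Clipping changes nothing on the event above. It is a projection onto a convex set, hence 1-Lipschitz in the Frobenius norm. It also preserves the left and right orthogonal invariance of the law of $B$.

By left invariance, the mean of each block is a multiple of $I_m$. The off-diagonal blocks have trace zero, because a symmetric matrix times $\Omega$ has trace zero. By (15), the expected normalized trace of the first block tends to $\mathbf 1_{l=0}$.

By right invariance, the eigenbasis $(o_a)$ of $H$ may be taken Haar distributed and independent of the eigenvalues $(\lambda_a)$. Here $o_a^T\Omega o_a=0$, and $\mathbb E(o_a^T\Omega o_b)^2=1/(2N-1)$ for $a\ne b$. The expected normalized trace of the last block is therefore
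$$\frac1{m(2N-1)}\,\mathbb E\sum_{a\ne b}\lambda_a\tilde p_l(\lambda_b)=\int\tilde p_l\,d\pi_\beta+o(1)=\mathbf 1_{l=0}+o(1).$$
Thus the mean of the clipped $E_l$ tends to zero in norm. The convergence is uniform in $\beta\in[\delta/2,\Delta/2]$, as one sees by passing to subsequences.

Condition on $q$. For fixed unit vectors $\zeta,\xi$, the clipped quantity $\langle\zeta,E_l\xi\rangle$ is a $C_D$-Lipschitz function of $B$. By Gaussian concentration, its modulus exceeds $\epsilon/2$ with probability at most $2e^{-c_D\epsilon^2n}$ for large $n$. Take $1/4$-nets in the unit spheres of the coordinate subspaces involved, and add $\xi=q/\|q\|$. There are at most $\exp(C\tau\log(e/\tau)m)$ pairs. For small $\tau$, a union bound proves (17).

*Step 3: weights.* Let $\theta=\beta^{-1/4}<1$. For $0\le l\le D$, define the vector of $l$th coordinates of $\mathcal Lh$ by
$$(\mathcal Lh)^l=\mathbf 1_{l=0}\,sq+\theta^l\sqrt n\,L_lw .$$
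Then
$$(\mathcal E\xi)^l=\mathbf 1_{l=0}\,n^{-1}qq^T\Re\xi+\theta^lE_l\xi .$$
Since $\sum_l\theta^{2l}(l+2)^2<\infty$, the norm bounds in (i) hold with $K$ independent of $D$.

Let $J$ be tridiagonal, with diagonal $(\beta,\beta+1,\dots,\beta+1)$, subdiagonal $\beta^{1/4}$ and superdiagonal $\beta^{3/4}$. Gershgorin's theorem for its symmetric part gives
$$\langle y,Jy\rangle\ge(\beta^{1/4}-1)(\beta^{3/4}-1)|y|^2,$$
which completes (i).

By (16), the vector $\mathcal E\Re(Ah)-J\mathcal Lh$ is the sum of
$$\iota\big(n^{-1}qq^T\Re Ah\big)+s(\theta^lE_lq)_{l\le D}-sJ\iota q$$
and of the term $\sqrt{\beta n}\,\theta^DL_{D+1}w$ in coordinate $D$. Decrease $\tau$ so that $\|q_S\|\le\epsilon\sqrt m$, using (F2). By (17), the left side of (iii) is then at most $C(\epsilon+(D+3)\theta^D)\sqrt m\|h\|$. The left side of (ii) is at most $C\epsilon\|\xi\|$. In both bounds $C$ is independent of $D$. Choose $D$ large, and then $\epsilon$ small. □

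### A.4. The Lyapunov Function

By (13), there is $C_2=C_2(\eta)$ such that

$$|v_k-\eta r_k|^2\le|v_k|^2+C_2(\omega_k^2+\sigma_k^2).\tag{18}$$

Fix
$$\lambda=\frac{C_2}{(\eta c_*)^2},\qquad R=\max\Big\{2,\frac{4C_1K^2}{c_1}\Big\},\qquad M=\frac{C_1e^{\lambda R}}{\eta c_*}.$$
A number $\kappa$ with $2\kappa^2\le1/R$ will be chosen at the end. It determines $D$ and $\tau$ through Lemma A.1, and then $\rho_1\le\kappa$ is taken sufficiently small. Below, $C$ does not depend on $\kappa,D,\tau,\rho_1$. Define
$$\psi(b)=\int_0^b\min\{1,(b'/\kappa^2-1)_+\}\,e^{-\lambda b'}db',\qquad\phi_k(y)=q_k^2\,\psi(|y|^2/q_k^2),$$
$$\phi(Y)=\sum_k\phi_k(Y_k),\qquad V(z)=\|h\|^2+\frac Mn\,\phi(\mathcal Lh).$$
If $z_1=0$, any phase may be used to define $h$.

One has $0\le\psi'\le1$ and $b|\psi''(b)|\le3$ almost everywhere. Hence $0\le\phi_k(y)\le|y|^2$, $|\nabla\phi_k(y)|\le2|y|$, and $\nabla\phi_k$ is 14-Lipschitz. Both $\phi_k$ and its gradient vanish when $|y|\le\kappa q_k$. In particular, $d^2\le V\le(1+MK^2\Delta)d^2$.

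Put $Y=\mathcal Lh$, $b_k=|Y_k|^2/q_k^2$ and $\varpi=\|h\|+\bar\sigma$. By (11), $\|r\|\le9\sqrt m\,\varpi$, so every update has length at most $C\varpi$.

*Step 1: one update.* Let $h^j=h-\alpha\Pi(r_ja_j)$. By the definition of $\mathcal E$,
$$\mathcal Lh^j=Y^{(j)}-\eta\,\mathcal E(r_je_j),\qquad Y^{(j)}=Y-\eta\,\iota(r_je_j).$$
The vectors $Y^{(j)}$ and $Y$ differ only in block $j$. By (F3), for small $\rho_1$ the set
$$S_j=\{j\}\cup\{k:\max(|Y_k|,|(\mathcal Lh^j)_k|)>\kappa q_k\}$$
is $\tau$-small. Outside $S_j$, the penalties and their gradients vanish at all three points.

Apply Taylor's formula at $Y^{(j)}$ on $S_j$. Lemma A.1(ii) and the bound $\|\nabla\phi(Y^{(j)})-\nabla\phi(Y)\|\le14\eta|r_j|$ give

$$\phi(\mathcal Lh^j)-\phi(Y)\le O_j-\eta\langle\nabla\phi(Y),\mathcal E(r_je_j)\rangle+C\kappa|r_j|^2,\tag{19}$$

where $O_j=\phi(Y^{(j)})-\phi(Y)$.

*Step 2: effect of the other equations.* The inner products in (19) sum to $\langle\nabla\phi(Y),\mathcal Er\rangle$. The gradient is supported on the $\tau$-small set $S=\{k:b_k>\kappa^2\}$.

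Write $r=\Re v+\xi$. By (11) and (12), $|\xi_k|\le4|v_k|+\sigma_k$ on $S$, and $|\xi_k|\le3\kappa|v_k|+\sigma_k$ off $S$. Lemma A.1 gives
$$\|(\mathcal Er-JY)_S\|\le\kappa\sqrt m\|h\|+\kappa\|\xi_S\|+K\|\xi_{S^c}\|\le C\kappa\sqrt m\|h\|+C\|\sigma\|.$$
Since $\nabla\phi_k(Y_k)=2\psi'(b_k)Y_k$, it follows that

$$\langle\nabla\phi(Y),\mathcal Er\rangle\ge2c_*\sum_k\psi'(b_k)|Y_k|^2-C\kappa m\|h\|^2-C\kappa^{-1}\|\sigma\|^2.\tag{20}$$

*Step 3: effect of an equation on itself.* Since $\omega_k\le q_kb_k$, inequality (18) gives
$$O_k\le q_k^2\big[\psi(b_k+C_2b_k^2)-\psi(b_k)\big]+C_2\sigma_k^2.$$
If $b_k<2\kappa^2$, the bracket is at most $2C_2\kappa^2b_k$. Otherwise it is at most
$$e^{-\lambda b_k}\min\{C_2b_k^2,1/\lambda\}\le e^{-\lambda b_k}b_k\sqrt{C_2/\lambda}=\eta c_*b_k\psi'(b_k).$$
This uses only half of the decrease supplied by (20). Summing (19) therefore gives

$$\sum_j\big[\phi(\mathcal Lh^j)-\phi(Y)\big]\le-\eta c_*\sum_{b_k\ge2\kappa^2}e^{-\lambda b_k}|Y_k|^2+C\kappa m\|h\|^2+C\kappa^{-1}\|\sigma\|^2.\tag{21}$$

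*Step 4: the global phase.* The updated point is $x+h^j+\mathrm i\zeta_jx$, where $\zeta_j=-\alpha q_j\Im r_j$. Let $\hat h^j$ be its error vector. For small $\rho_1$,
$$\|\hat h^j-h^j\|\le\zeta_j^2+2|\zeta_j|\|h^j\|\le C\varpi|\zeta_j|.$$
Hence $|\phi(\mathcal L\hat h^j)-\phi(\mathcal Lh^j)|\le Cm\varpi^2|\zeta_j|$. Also $\sum_j|\zeta_j|\le\alpha\|q\|\|r\|\le C\varpi\le C\kappa$. Thus (21) remains valid with $\hat h^j$ in place of $h^j$.

*Step 5: conclusion.* One has $\omega_k^2\le|Y_k|^2\min\{b_k,1/b_k\}$. The rows with $b_k\notin[1/R,R]$ therefore contribute at most $c_1m\|h\|^2/4$ to $C_1\|\omega\|^2$. Every other row has $b_k\ge2\kappa^2$ and $C_1\omega_k^2\le M\eta c_*e^{-\lambda b_k}|Y_k|^2$. Adding $M$ times (21) to (14) gives
$$nm\big(\mathbb E_kV(z^+)-V(z)\big)\le-\big(\tfrac34c_1-CM\kappa\big)m\|h\|^2+(C_1+CM/\kappa)\|\sigma\|^2.$$
Choosing $\kappa$ with $CM\kappa\le c_1/4$ proves (6). □

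## B. PROOF OF THEOREM 3.3

By homogeneity, take $\|x\|=1$. The quantity $\min\{q_k,2\mu^2/q_k\}^2$ is always at most $2\mu^2$, and it is at most $4\mu^4/q_*^2$ when $q_k>q_*$. By (F3), for each $\epsilon\in(0,1)$ there is therefore $\mu_*>0$ such that
$$\bar\sigma\le\epsilon\mu+\bar\nu\qquad\text{for all }\mu\le\mu_*.$$
A value $\epsilon\le\gamma/12$ is fixed below. Set $\rho=\min\{\rho_1/2,\mu_*\}$, and write $\bar\sigma_t$ for the value of $\bar\sigma$ at $\mu_t$. Since $\mu_t$ is nonincreasing, Lemma 3.2 applies whenever $t<t_e$.

By (F1) and (11), $\|\partial g(z,\mu)\|\le54\,d(z,x)+6\bar\sigma$ for every $z$. If Rule A keeps $\mu_t$, then $\gamma\mu_t/2\le54d_{t+1}+6\bar\nu$. Hence both rules satisfy

$$\mu_{t+1}^2\le(1-\gamma_2)\mu_t^2+\gamma_2C_3(d_{t+1}^2+\bar\nu^2),\tag{22}$$

with $C_3=C_3(\gamma)$. Here $\gamma_2=1-\gamma_1^2$ for Rule A and $\gamma_2=1-\gamma_1^{2/n}$ for Rule G. In both cases $n\gamma_2\ge1-\gamma_1^2$.

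For $\epsilon_0\in(0,1)$, let
$$Q_t=V(z_t)+\frac{\epsilon_0}{n\gamma_2}\mu_t^2\le C(d_t^2+\mu_t^2).$$
Let $\mathbb E_t$ denote expectation given the past. On $\{t<t_e\}$, inequality (6) gives $\mathbb E_td_{t+1}^2\le C(d_t^2+\bar\sigma_t^2)$. Combining this with (6) and (22),
$$n(\mathbb E_tQ_{t+1}-Q_t)\le-cd_t^2-\epsilon_0\mu_t^2+C\epsilon_0d_t^2+C\epsilon^2\mu_t^2+C\bar\nu^2.$$
Choose first $\epsilon_0$ and then $\epsilon$ small. After changing the constants,

$$\mathbb E_tQ_{t+1}\le(1-c/n)Q_t+C\bar\nu^2/n\qquad\text{on }\{t<t_e\}.\tag{23}$$

*(a)* Iterating (23) gives (7). It also gives $\mathbb EQ_{t\wedge t_e}\le Q_0+Ct\bar\nu^2/n$. Since $Q_{t_e}>\rho^2$ when $t_e<\infty$, Markov's inequality gives (8).

*(b)* Choose $\rho'\le\rho/8$ so small that $d_0\le\rho'$ implies $V(z_0)\le\rho^2/16$. Then $7/8\le\|z_0\|\le9/8$. An accepted point is within $9\rho/16+\rho/8<\rho$ of the solutions, so $t_e=\infty$. A rejected point is at distance at least $7\rho/16-\rho/8>\rho/4$, so a restart can only decrease $V$. Thus (23) holds at all times.

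*(c)* If $\nu=0$, then $(1-c/n)^{-t}Q_t\mathbf 1_{t<t_e}$ is a nonnegative supermartingale, and so it is almost surely bounded. The gradient bound above completes the claim.

For the Kaczmarz step, take $\eta=1$ and replace $r_k$ in the update by $nr_k/\|a_k\|^2$. For any fixed $\epsilon'\in(0,1)$, with the required probability, $|n/\|a_k\|^2-1|\le\epsilon'$ for all $k$. The new residual has the form used in Section A.2, and (10) holds with $2\sigma_k+3\epsilon'|v_k|$ in place of $\sigma_k$. Appendix A uses nothing else about the residuals. Hence (6) holds with $2\bar\sigma+9\epsilon'd(z,x)$ in place of $\bar\sigma$, after decreasing $\rho_1$. For small $\epsilon'$ the extra term is absorbed, and the proof above applies. □

## C. PROOF OF PROPOSITION 3.1

The auxiliary notation in this appendix is independent of Appendices A and B.

### C.1. The Bound on $\delta_*$

Let $U=\sqrt sZ+W$ and $\mathsf m=\mathbb E\big|Z-\mathbb E[Z\mid U,|Z|]\big|^2$. Since $Z-\sqrt sW=(1+s)(Z-\mathbb E[Z\mid U])$,
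$$\mathcal I(s)=(1+s)-(1+s)^2\mathsf m .$$
Let $I_0,I_1$ be the modified Bessel functions, and put $\mathcal R=I_1/I_0$. The conditional phase of $Z$ has a von Mises law, so
$$\mathbb E[Z\mid U,|Z|]=|Z|\frac U{|U|}\mathcal R(2\sqrt s|Z||U|).$$
The pair $(X,Y)=(|Z|^2,|U|^2)$ has density $e^{-(1+s)X-Y}I_0(2\sqrt w)$, where $w=sXY$. With all Bessel functions evaluated at $2\sqrt w$,
$$\mathsf m=\iint Xe^{-(1+s)X-Y}\,\frac{I_0^2-I_1^2}{I_0}\,dX\,dY.$$

Let $\mathsf C_j=\binom{2j}j/(j+1)$. By the product formula for Bessel series, the coefficients of $w^j/(j!)^2$ in $I_0^2-I_1^2$, $I_0$ and $I_0I_1/\sqrt w$ are $\mathsf C_j$, $1$ and $\mathsf C_j(2j+1)/(j+1)$. Therefore
$$I_0^2-I_1^2\le\tfrac{35}{76}I_0+\tfrac{41}{76}I_0I_1/\sqrt w$$
follows from $\mathsf C_j(35-6j)/(j+1)\le35$. For $j=0,\dots,5$, the left side of this last inequality equals $35,\ 29/2,\ 46/3,\ 85/4,\ 154/5,\ 35$. For $j\ge6$ it is negative.

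Integrating $I_1/\sqrt w=\sum_jw^j/(j!(j+1)!)$ term by term gives
$$\mathsf m\le\frac{35}{76(1+s)^2}+\frac{41}{76(1+s)}.$$
Hence $\mathcal I(s)\ge35s/76$, and $\delta_*\le76/35$.

### C.2. State Evolution

Take $x=e_1$ and write $A=[\mathbf Z,\Gamma]$, without rotating the rows. Consider

$$u^t=Az^t-g^{t-1}/\delta,\qquad g^t=g_t(u^t,q),\qquad z^{t+1}=m^{-1}A^Hg^t-b_tz^t.\tag{24}$$

Each $g_t$ acts entrywise, is continuous, and vanishes at $u=0$. It is assumed uniformly Lipschitz in $u$, and nonconstant in $u$ for almost every $q$.

Given $\alpha_0$ and $\varsigma_0>0$, define jointly circular Gaussian variables $P_t$, independent of $Z$, as follows. Put $\mathbb E|P_0|^2=\varsigma_0^2$, $F_{-1}=0$ and $F_t=g_t(\alpha_tZ+P_t,|Z|)$. For $0\le s\le t+1$, set

$$\mathbb E\bar P_sP_{t+1}=\frac{\mathbb E\bar F_{s-1}F_t}{\delta},\quad\varsigma_t^2=\mathbb E|P_t|^2,\quad b_t=\frac{\mathbb E\bar P_tF_t}{\varsigma_t^2},\quad\alpha_{t+1}=\mathbb E\bar ZF_t-b_t\alpha_t.\tag{25}$$

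The next lemma is the conditioning argument of [14, 15], written out for complex matrices.

**Lemma C.1.** *Start (24) from $z^0=\alpha_0e_1+\varsigma_0e_2$ and $g^{-1}=0$. Write $z^t=(z_1^t,w^t)$ and $p^t=\Gamma w^t-g^{t-1}/\delta$. For each fixed $t$, in probability:*

*(i) $z_1^t\to\alpha_t$, and $(w^s)^Hw^t\to\mathbb E\bar P_sP_t$ for $s\le t$;*

*(ii) the empirical law of the rows of $(\mathbf Z,p^0,\dots,p^t)$ converges to the law of $(Z,P_0,\dots,P_t)$ in quadratic Wasserstein distance.*

*Proof.* If $P_t$ has positive variance given its predecessors, then $F_t$ is not in the span of its predecessors. By (25), $P_{t+1}$ then has positive conditional variance. Thus all limiting Gram matrices are nonsingular. Given $\mathbf Z$ and the products computed so far, the compression of $\Gamma$ to the orthogonal complements of the vectors already used is a fresh Gaussian matrix.

Assume (i) up to $t$ and (ii) up to $t-1$. Decompose $w^t=\sum_{s<t}c_sw^s+w_\perp$ orthogonally. For $j<t$,
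$$m^{-1}(g^j)^H\Gamma w_\perp=(w^{j+1})^Hw_\perp=\delta^{-1}\mathbb E\bar F_j\Big(F_{t-1}-\sum_{s<t}c_sF_{s-1}\Big)+o(1),$$
where the $c_s$ are held fixed in the expectation. The projection of $\Gamma w_\perp$ onto the span of the $g^j$ is therefore $\delta^{-1}(g^{t-1}-\sum_sc_sg^{s-1})+o(\sqrt m)$. Consequently,
$$p^t=\sum_{s<t}c_sp^s+\|w_\perp\|\,\xi+o(\sqrt m),$$
where $\xi$ is a fresh standard complex Gaussian vector. The law of large numbers gives (ii) at $t$, and hence $z_1^{t+1}\to\alpha_{t+1}$.

Gaussian regression gives $\mathbb E\bar P_sF_t=b_t\mathbb E\bar P_sP_t$. So, for $s\le t$,
$$(w^s)^Hw^{t+1}=m^{-1}(p^s+g^{s-1}/\delta)^Hg^t-b_t(w^s)^Hw^t\to\delta^{-1}\mathbb E\bar F_{s-1}F_t.$$
Finally, let $g_\perp$ be the part of $g^t$ orthogonal to its predecessors. The part of $w^{t+1}$ orthogonal to its predecessors is the corresponding projection of $\Gamma^Hg_\perp/m$, which is fresh Gaussian. Its squared norm has the same limit as $\|g_\perp\|^2/(\delta m)$, namely the conditional variance of $P_{t+1}$. This proves (i) at $t+1$. □

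### C.3. The Procedure and Its Accuracy

Let $f(q)=2-4e^{-q^2}$ and $\mathcal T=\delta f/(\delta+f)$, which is bounded because $\delta>2$. The variable $f=f(|Z|)$ is uniform on $(-2,2)$, and
$$\mathbb Ef=0,\qquad\mathbb E|Z|^2f=1,\qquad\mathbb Ef^2=4/3,\qquad\mathbb E|Z|^2f^2=16/9.$$
Choose $\alpha_0,\varsigma_0>0$ with $\alpha_0^2+\varsigma_0^2=1$ and $\frac{16}9\alpha_0^2=(\delta-\frac43)\varsigma_0^2$. Using (25), set $s_t=\alpha_t^2/\varsigma_t^2$ and

$$g_t(u,q)=(1+s_t)\,q_L\frac u{|u|}\mathcal R\Big(\frac{2\alpha_tq_L|u|}{\varsigma_t^2}\Big)-\frac{\alpha_t}{\varsigma_t^2}u,\qquad q_L=\min\{q,L\}.\tag{26}$$

All coefficients are real by conjugation symmetry. For $L=\infty$, the variable $F_t$ is the conditional expectation in (4) at $s=s_t$. Then $\alpha_{t+1}=\mathcal I(s_t)$ and $s_{t+1}=\delta\mathcal I(s_t)\ge(\delta/\delta_*)s_t$. By dominated convergence, one can fix $t_*$ and a finite $L$ such that $\alpha_0,\dots,\alpha_{t_*}>0$ and $s_{t_*}>8/\epsilon^2$. For finite $L$, the functions (26) are Lipschitz in $(u,q)$, since $\mathcal R(y)$, $\mathcal R(y)/y$ and $(1+y)\mathcal R'(y)$ are bounded.

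The procedure has three steps.

1. Compute $\lambda_0=\|q\|/\sqrt m$ and replace $q$ by $q/\lambda_0$.
2. Compute a unit leading eigenvector $\hat z$ of $\mathbf D=m^{-1}A^H\mathbf TA$, where $\mathbf T=\operatorname{diag}(\mathcal T(q_k))$.
3. Run (24) with (26) for $t_*$ steps, from $z^0=\hat z$ and $g^{-1}=\mathbf TA\hat z$. Return $\lambda_0z^{t_*}/\|z^{t_*}\|$.

For $\|x\|=1$ one has $\lambda_0\to1$. The normalization therefore changes $\mathbf D$ and the functions (26) by $o(1)$ uniformly, and it can be ignored below.

*Spectral gap.* The following is part of [13, Lemma 2]. Let $T=\mathcal T(|Z|)$ be bounded and not almost surely zero, with essential supremum $T_+$. Suppose that $\mathbb E[T/(\lambda-T)^2]$ and $\mathbb E[T|Z|^2/(\lambda-T)]$ tend to $+\infty$ as $\lambda\downarrow T_+$. Then the second largest eigenvalue of $\mathbf D$ converges to
$$\inf_{\lambda>T_+}\Psi(\lambda),\qquad\Psi(\lambda)=\lambda\Big(\frac1\delta+\mathbb E\frac T{\lambda-T}\Big).$$
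The hypotheses hold here because $f$ is uniform. Moreover, $T_+<\delta$ and $T/(\delta-T)=f/\delta$. Hence $\Psi(\delta)=1$ and $\Psi'(\delta)=1/\delta-4/(3\delta^2)>0$. The limit of the second eigenvalue is thus strictly below 1.

*Comparison run.* Following [9], consider an auxiliary run started as in Lemma C.1. It uses $g(u,q)=f(q)u$ for $\ell$ steps and then uses (26). During the linear steps, $b_t=0$ and $(\alpha_t,\varsigma_t)$ is constant. Also, for $1\le t<\ell$,
$$\mathbb E|P_{t+1}-P_t|^2=\frac4{3\delta}\,\mathbb E|P_t-P_{t-1}|^2.$$
So $\|u^\ell-u^{\ell-1}\|/\sqrt m\to0$ when first $n\to\infty$ and then $\ell\to\infty$. From (24),
$$\mathbf TAz^\ell-g^{\ell-1}=\mathbf T(u^\ell-u^{\ell-1}),\qquad\mathbf Dz^\ell-z^\ell=m^{-1}A^H\mathbf T(u^\ell-u^{\ell-1}).$$
Since $\|z^\ell\|\to1$, the top eigenvalue tends to 1. The gap then shows that $(z^\ell,g^{\ell-1}/\sqrt m)$ approaches $(\hat z,\mathbf TA\hat z/\sqrt m)$ in the same double limit, up to a common phase.

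The remaining $t_*$ steps commute with phases, and their Lipschitz constant is independent of $n$ and $\ell$ when $\|A\|\le3\sqrt m$. By Lemma C.1, the normalized auxiliary output has limiting squared error at most $2/(1+s_{t_*})<\epsilon^2/4$. Taking $\ell$ large proves the accuracy claim.

The same Lipschitz bound allows an $o(1)$ error in $\hat z$. Because the gap is constant, $O(\log n)$ power iterations on a shift of $\mathbf D$, from a random vector, achieve this. Counting a scalar function evaluation as one operation, the total cost is $O(n^2\log n)$. □

## D. PROOFS OF PROPOSITIONS 4.1 AND 4.2

The notation is that of Section A.1.

*Proof of Proposition 4.1.* The map $h\mapsto(|a_k^H(x+h)|)_k$ is smooth near $0\in\mathbb T$. Its derivative $[q,\sqrt nB]$ almost surely has rank $m$. Its level set through $0$ is therefore a manifold of dimension $2n-1-m\ge1$, and all residuals vanish on it. □

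*Proof of Proposition 4.2.* With the stated probability, $\eta_k:=\alpha\|a_k\|^2>2$ for all $k$, and $h\mapsto\Re Ah$ is injective on $\mathbb T$. Fix such data. As $h\to0$, the new error vector is $h-\alpha(\Re v_k)a_k+O(\|h\|^2)$, so
$$d^2(z^+,x)=\|h\|^2+\alpha(\eta_k-2)(\Re v_k)^2+O(\|h\|^3).$$
By injectivity, $\mathbb E_k[1/d(z^+,x)]\le1/d(z,x)$ in a punctured neighborhood of the solutions. Started at any time and stopped on leaving that neighborhood, $1/d_t$ is a nonnegative supermartingale and cannot tend to infinity. Almost surely, convergence therefore requires $d_t=0$ at a finite time.

The $k$th update fixes the component of $z$ that is complex-orthogonal to $a_k$. It maps $u=a_k^Hz$ to $((1-\eta_k)|u|+\eta_kq_k)u/|u|$. It is thus a local diffeomorphism outside a null set, and preimages of null sets are null. The solutions form a null set, and there are countably many finite index sequences. Hence almost no $z_0$ can reach a solution in finite time. □

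## E. REFERENCES

[1] S. Pinilla, J. Bacca, J.-Y. Tourneret, and H. Arguello, "A smoothing stochastic phase retrieval algorithm for solving random quadratic systems," in *Proc. IEEE Statistical Signal Processing Workshop*, 2018.

[2] H. Zhang, Y. Zhou, Y. Liang, and Y. Chi, "Reshaped Wirtinger flow and incremental algorithm for solving quadratic system of equations," arXiv:1605.07719, 2016.

[3] Y. S. Tan and R. Vershynin, "Phase retrieval via randomized Kaczmarz: Theoretical guarantees," arXiv:1706.09993, 2017.

[4] H. Jeong and C. S. Güntürk, "Convergence of the randomized Kaczmarz method for phase retrieval," arXiv preprint, 2017.

[5] T. Zhang and F. Yu, "Phase retrieval of complex-valued objects via a randomized Kaczmarz method," arXiv:2005.03238, 2020.

[6] M. Huang and Y. Wang, "Linear convergence of randomized Kaczmarz method for solving complex-valued phaseless equations," arXiv:2109.11811, 2021.

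[7] J. Ma, J. Xu, and A. Maleki, "Optimization-based AMP for phase retrieval: The impact of initialization and $\ell_2$-regularization," arXiv:1801.01170, 2018.

[8] A. Maillard, B. Loureiro, F. Krzakala, and L. Zdeborová, "Phase retrieval in high dimensions: Statistical and computational phase transitions," in *Proc. NeurIPS*, 2020.

[9] M. Mondelli and R. Venkataramanan, "Approximate message passing with spectral initialization for generalized linear models," in *Proc. AISTATS*, 2021.

[10] Y. Chen, Y. Shen, and X. Xu, "Approximate message passing with random initialization for phase retrieval," arXiv:2608.01654, 2026.

[11] O. N. Feldheim and S. Sodin, "A universality result for the smallest eigenvalues of certain sample covariance matrices," *Geom. Funct. Anal.*, vol. 20, 2010.

[12] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

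[13] M. Mondelli and A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," *Found. Comput. Math.*, vol. 19, 2019; arXiv:1708.05932.

[14] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
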